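**TOEPLITZ-CIRCULANT EIGENVALUES BY THE RAYLEIGH-RITZ METHOD**

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_n$ be the real symmetric Toeplitz matrices generated by a positive function in the Wiener class, and let $C_n$ be Strang's circulant preconditioners. Chan and Strang showed that the eigenvalues of $C_n^{-1}A_n$ tend to those of a doubly infinite problem. This paper gives a short proof. A cosine window exhibits the finite problem, up to an error that tends to zero in norm, as a Rayleigh-Ritz approximation of the infinite one. The max-min principle then gives convergence of all the ordered eigenvalues, with multiplicity, and their clustering at 1. The superlinear estimates for conjugate gradients follow.

**Key words.** Toeplitz, circulant, Rayleigh-Ritz, conjugate gradient

**AMS(MOS) subject classification.** 65F

**1. Introduction.** A Toeplitz matrix $A_n$ has entries $a_{i-j}$, $0\le i,j<n$. Strang [1] proposed to precondition it by a circulant with the same central diagonals. The $i,j$ entry of that circulant $C_n$ is $a_k$, where $k\equiv i-j \pmod n$ and $-n/2<k\le n/2$. A conjugate gradient step then costs $O(n\log n)$ operations, and the number of steps is controlled by the eigenvalues of $C_n^{-1}A_n$.

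Chan and Strang [2] found the limits of those eigenvalues. Their hypotheses, which we assume throughout, are

$$a_k=a_{-k}\ \text{real},\qquad \sum_{-\infty}^{\infty}|a_k|<\infty,\qquad f(\theta)=\sum_{-\infty}^{\infty}a_ke^{ik\theta}>0 .\tag{1}$$

Their central result [2, Thm. 2] identifies the limits with the eigenvalues of a doubly infinite problem. The analysis diagonalizes $C_n$ to prove positivity, and splits the finite problem into two Toeplitz-plus-Hankel problems. Strong convergence and a resolvent estimate show that each eigenvalue at infinity is approached. Anselone's theory of collectively compact operators then bounds the number of eigenvalues away from 1.

The last step was soon shortened. R. Chan [3] proved clustering by writing $C_n-A_n$ as a matrix of low rank plus a matrix of small norm, and that became the standard method (see, for example, [4]). For clustering alone it is about as short as our argument, but it counts the outlying eigenvalues without locating them. The limits were carried over to another circulant in [5]. We know of no earlier proof of the limit theorem that is independent of [2].

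Our proof rests on one observation: ***up to a small error, the finite problem is the infinite problem restricted to a subspace.*** Positivity, limits, and clustering all follow from it. We do not diagonalize $C_n$, study its inverse, or split any finite matrix. There is one computation, and it uses the addition formula for the cosine.

The subspace is built by an old device, the gradual exchange of basis vectors that Berg [6] introduced for weighted shifts. Brown [7] used Berg's technique to construct finite sections of bilateral band operators, which is the closest use known to us. The same weights form the sine window of signal processing [8]. Our contribution is to notice that one such subspace produces $A_n$ and $C_n$ simultaneously.

Section 2 states the theorem and §§3–5 prove it. The last two sections deduce the convergence rates of [2].

**2. The limit theorem.** Let $\bar C$ be the doubly infinite matrix with entries $a_{i-j}$, acting on real $l^2(\mathbb Z)$. Cut the integers between $-1$ and $0$, and form $\bar A$ by deleting every entry of $\bar C$ that connects the two sides. The central blocks of $\bar A$ and $\bar C$ are

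$$\left[\begin{array}{cc|cc}a_0&a_1&0&0\\a_1&a_0&0&0\\\hline 0&0&a_0&a_1\\0&0&a_1&a_0\end{array}\right]
\quad\text{and}\quad
\left[\begin{array}{cc|cc}a_0&a_1&a_2&a_3\\a_1&a_0&a_1&a_2\\\hline a_2&a_1&a_0&a_1\\a_3&a_2&a_1&a_0\end{array}\right].$$

The limiting problem of [2] is

$$\bar Ay=\lambda\bar Cy .\tag{2}$$

We show in §3 that its spectrum consists of the point 1, together with eigenvalues of finite multiplicity that can accumulate only at 1. List those above 1 and those below 1, with multiplicity, as

$$\lambda_1^+\ge\lambda_2^+\ge\cdots\qquad\text{and}\qquad\lambda_1^-\le\lambda_2^-\le\cdots .$$

A list that ends is continued with 1's, so that $\lambda_p^\pm\to1$ as $p\to\infty$. For the finite problem, $\lambda_p^+(n)$ is the $p$th largest and $\lambda_p^-(n)$ the $p$th smallest eigenvalue of $C_n^{-1}A_n$.

THEOREM 1. *Assume* (1). *Then the circulants $C_n$ are uniformly positive definite for large $n$, and*

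$$\max_{1\le p\le\lceil n/2\rceil}\,|\lambda_p^\pm(n)-\lambda_p^\pm|\to0\qquad\text{as } n\to\infty .\tag{3}$$

*For each $\varepsilon>0$, the number of eigenvalues of $C_n^{-1}A_n$ outside $(1-\varepsilon,1+\varepsilon)$ stays bounded as $n\to\infty$.*

Statement (3) accounts for all $n$ eigenvalues, whether $n$ is even or odd. Thus every eigenvalue $\lambda\ne1$ of (2) is approached with the correct multiplicity, and no point outside the spectrum of (2) is approached.

*Note.* The proof uses two textbook facts.

(a) The $l^2$ norm of a symmetric matrix, finite or infinite, is at most the supremum of its absolute row sums. This comes from $2|x_ix_j|\le x_i^2+x_j^2$.

(b) A compact self-adjoint operator $M$ on an infinite-dimensional Hilbert space has an orthonormal basis of eigenvectors. Its nonzero eigenvalues have finite multiplicity and can accumulate only at 0. The number

$$\sup_{\dim S=p}\ \min_{y\in S,\ \|y\|=1}\langle My,y\rangle$$

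is its $p$th largest positive eigenvalue, or 0 if there are fewer than $p$. In finite dimensions the same formula gives the $p$th largest eigenvalue. These are the spectral theorem and the Courant-Fischer principle [9, Chap. 28].

**3. The spectrum of $\bar C^{-1}\bar A$.** Parseval's identity gives $f_{\min}I\le\bar C\le f_{\max}I$, with $f_{\min}>0$ because $f$ is continuous. The same bounds hold for $\bar A$, which consists of two diagonal blocks of $\bar C$. With $\kappa=f_{\max}/f_{\min}$, the Rayleigh quotient satisfies

$$\frac1\kappa\le R(y)=\frac{y^T\bar Ay}{y^T\bar Cy}\le\kappa .$$

Rayleigh quotients are always taken at nonzero vectors.

LEMMA 1. *The spectrum of* (2) *has the form described in* §2, *and*

$$\lambda_p^+=\sup_{\dim S=p}\ \min_{y\in S}R(y),\qquad \lambda_p^-=\inf_{\dim S=p}\ \max_{y\in S}R(y).\tag{4}$$

*Proof.* The matrix $K=\bar C-\bar A$ holds the entries that cross the cut. Each $a_k$, $k\ge1$, appears there $2k$ times, and at most once in any row. Keeping only those with $k<p$ leaves a matrix $K_p$ of finite rank, and by (a)

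$$\|K-K_p\|\le\sum_{k\ge p}|a_k|\to0 .\tag{5}$$

Hence $K$ is compact, and so is $\bar C^{-1}\bar A-I=-\bar C^{-1}K$. This operator is self-adjoint in the inner product $y^T\bar Cz$, where its Rayleigh quotient is $R-1$. Apply (b) to it and to its negative. ∎

**4. A cosine window.** We need to carry a vector $x$ of length $n$ into $l^2(\mathbb Z)$. Write it *twice*, once on each side of the cut. Then $\bar A$ sees two separate copies, and its quadratic form on each is that of $A_n$. The matrix $\bar C$ also joins the end of the first copy to the start of the second, which is the wraparound of a circulant. It remains to fade out the two far ends.

With $c_k=\cos(\pi k/2n)$ and $s_k=\sin(\pi k/2n)$, define $V=V_n$ by

$$Vx=(\cdots,0,\ s_0x_0,\cdots,s_{n-1}x_{n-1}\ \big|\ c_0x_0,\cdots,c_{n-1}x_{n-1},\ 0,\cdots).$$

The bar marks the cut. Column $j$ of $V$ is $c_je_j+s_je_{j-n}$, where the $e_i$ are the coordinate vectors. These columns are orthonormal, so ***$V$ is an isometry***.

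LEMMA 2. *As $n\to\infty$, $VV^Ty\to y$ for every $y$ in $l^2(\mathbb Z)$. Furthermore*

$$\|V^T\bar AV-A_n\|\le\varepsilon_n\quad\text{and}\quad\|V^T\bar CV-C_n\|\le\varepsilon_n,\tag{6}$$

*where $\varepsilon_n=\sum_{-\infty}^{\infty}|a_k|\min(1,4k^2/n^2)$ tends to zero.*

*Proof.* The matrix $VV^T$ is an orthogonal projection. For fixed $i$ and $n>|i|$ we have $\|V^Te_i\|=c_i\to1$, using $s_{i+n}=c_i$ when $i<0$. So $VV^Te_i\to e_i$, and the first statement follows by density.

For (6), direct multiplication gives

$$\begin{aligned}(V^T\bar AV)_{ij}&=(c_ic_j+s_is_j)\,a_{i-j}=c_{i-j}\,a_{i-j},\\ (V^T\bar CV)_{ij}&=c_{i-j}\,a_{i-j}+c_is_j\,a_{i-j+n}+s_ic_j\,a_{i-j-n}.\end{aligned}\tag{7}$$

Wherever $a_k$ appears in (7), its weight lies in $[0,1]$ and is at least $c_k$. For the last two terms this holds because

$$c_{i-j+n}=c_is_j-s_ic_j=-c_{i-j-n}.$$

The $i,j$ entries of $A_n$ and $C_n$ are combinations of the same terms as the first and second lines of (7), respectively. Their weights are 0 or 1, and equal 1 whenever $|k|<n/2$. So corresponding weights differ by at most 1 in all cases, and by at most $1-c_k\le4k^2/n^2$ when $|k|<n/2$.

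Each integer $k$ occurs at most once in row $i$, since it determines the column $j\equiv i-k\pmod n$. The two symmetric matrices in (6) therefore have absolute row sums at most $\varepsilon_n$, and (a) applies. Finally $\varepsilon_n\to0$ by dominated convergence. ∎

**5. Convergence of the eigenvalues.** What remains is the classical argument for convergence of the Rayleigh-Ritz method.

*Proof of Theorem* 1. Since $V$ is an isometry, (6) gives $C_n\ge(f_{\min}-\varepsilon_n)I$. This is the uniform positivity. From now on $n$ is so large that $\varepsilon_n<f_{\min}$. By (b), the numbers $\lambda_p^\pm(n)$ are given by (4) with subspaces of $\mathbb R^n$ and the quotient $R_n(x)=x^TA_nx/x^TC_nx$.

Let $x$ be a unit vector and $y=Vx$. Since $y^T(\bar A-R(y)\bar C)y=0$, (6) also gives

$$|R_n(x)-R(Vx)|=\frac{|x^T(A_n-R(y)C_n)x|}{x^TC_nx}\le\frac{(1+\kappa)\,\varepsilon_n}{f_{\min}-\varepsilon_n}=:\eta_n\to0 .\tag{8}$$

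The map $V$ sends each $p$-dimensional subspace of $\mathbb R^n$ to a $p$-dimensional subspace of $l^2(\mathbb Z)$. Hence (4) and (8) yield

$$\lambda_p^+(n)\le\lambda_p^++\eta_n .$$

For the other direction, fix a $p$-dimensional subspace $S$ of $l^2(\mathbb Z)$. On its unit sphere the convergence $VV^Ty\to y$ is uniform. For large $n$ the subspace $V^TS$ therefore has dimension $p$, and

$$\lambda_p^+(n)\ \ge\ \min_{y\in S}R_n(V^Ty)\ \ge\ \min_{y\in S}R(VV^Ty)-\eta_n\ \longrightarrow\ \min_{y\in S}R(y).$$

Taking the supremum over $S$ gives $\liminf\lambda_p^+(n)\ge\lambda_p^+$. Thus $\lambda_p^+(n)\to\lambda_p^+$ for each $p$. The same argument for $-R_n$ and $-R$ gives $\lambda_p^-(n)\to\lambda_p^-$.

Now let $\varepsilon>0$, and choose $N$ so that both $\lambda_N^\pm$ lie in $(1-\varepsilon,1+\varepsilon)$. For large $n$ that interval contains both $\lambda_N^\pm(n)$, so at most $2N-2$ eigenvalues are outside it. This is the clustering. The interval then contains $\lambda_p^\pm(n)$ and $\lambda_p^\pm$ for $N\le p\le\lceil n/2\rceil$, so those differences in (3) are below $2\varepsilon$. The finitely many differences with $p<N$ tend to zero, and (3) follows. ∎

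**6. The Hankel problem $Hz=\nu Tz$.** The rate of convergence in [2] is expressed through the singly infinite matrices $T=(a_{i-j})$ and $H=(a_{i+j+1})$, $i,j\ge0$. They arise from the even-odd splitting used there, which we need only for the limiting problem.

Both $\bar A$ and $\bar C$ commute with reflection in the cut. So (2) separates into problems for even and odd vectors, with $y_i=z_i$ and $y_{-1-i}=\pm z_i$ for $i\ge0$. These problems are $Tz=\lambda(T\pm H)z$, or equivalently

$$Hz=\nu Tz\qquad\text{with}\qquad 1/\lambda=1\pm\nu .$$

Here $|\nu|<1$, because both $T\pm H$ inherit positive definiteness from $\bar C$. Each nonzero $\nu$ gives one eigenvalue $\lambda$ on each side of 1. List the nonzero $\nu$ with multiplicity so that $|\nu_1|\ge|\nu_2|\ge\cdots$, continuing with zeros if necessary. Then

$$\lambda_p^\pm=\frac1{1\mp|\nu_p|}\qquad\text{and}\qquad|\lambda_p^\pm-1|=\lambda_p^\pm|\nu_p|\le\kappa|\nu_p| .\tag{9}$$

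In particular $1/\lambda_p^++1/\lambda_p^-=2$, the pairing observed by Edelman and explained in [2].

*Example.* Let $a_k=t^{|k|}$ with $0<t<1$, and let $h=(1,t,t^2,\cdots)^T=Te_0$. Then $H=thh^T$, and the only nonzero $\nu$ is $t$, with $z=e_0$. Two eigenvalues of $C_n^{-1}A_n$ tend to $1/(1\pm t)$ and all others tend to 1. This agrees with the exact calculation in [10].

**7. The rate of convergence of conjugate gradients.** Let $\rho_q(n)$ be the largest possible ratio of the error after $q$ preconditioned steps to the initial error, in the norm $(x^TA_nx)^{1/2}$ and in exact arithmetic. The standard estimate [11] is $\rho_q(n)\le\max|P(\lambda)|$. Here $P$ is any polynomial of degree at most $q$ with $P(0)=1$, and $\lambda$ runs over the eigenvalues of $C_n^{-1}A_n$. We recover the results of [2, §12 and Thm. 6] from one choice of $P$, in the manner of Winther [12].

THEOREM 2. *Assume* (1).

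(i) *For each $\varepsilon>0$ there are $c(\varepsilon)$ and $n(\varepsilon)$ such that $\rho_q(n)\le c(\varepsilon)\varepsilon^q$ for all $q$ and all $n\ge n(\varepsilon)$.*

(ii) *If also $|\nu_p|=O(r^p)$ with $0<r<1$, there is a constant $c$ such that for every $q$*

$$\limsup_{n\to\infty}\rho_q(n)\le c^q\,r^{q^2/4+q/2}.$$

*The extra hypothesis holds for some $r$ when $\sum a_kz^k$ is analytic near $|z|=1$.*

*Proof.* We may suppose $q<n$, since otherwise $\rho_q(n)=0$. Number the eigenvalues of $C_n^{-1}A_n$ as $\mu_1,\cdots,\mu_n$ by decreasing distance from 1. By (8) they lie in $[1/(2\kappa),2\kappa]$ for large $n$. Take $P(\lambda)=\prod_{i\le q}(1-\lambda/\mu_i)$. It vanishes at the first $q$ eigenvalues, and any later eigenvalue $\lambda$ has $|\mu_i-\lambda|\le2|\mu_i-1|$ for $i\le q$. Therefore

$$\rho_q(n)\le\prod_{i=1}^q4\kappa\,|\mu_i-1| .\tag{10}$$

No factor exceeds $8\kappa^2$, and by Theorem 1 the number that exceed $\varepsilon$ is bounded for large $n$. This proves (i).

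For (ii), suppose $|\nu_p|\le br^p$. Fix $i$ and put $p=\lceil i/2\rceil$. At most $2p-2<i$ eigenvalues lie outside $[\lambda_p^-(n),\lambda_p^+(n)]$, so $|\mu_i-1|\le\max_\pm|\lambda_p^\pm(n)-1|$. By Theorem 1 and (9), this maximum has a limit no greater than $\kappa br^p$. Since

$$\sum_{i=1}^q\lceil i/2\rceil\ge\frac{q^2}4+\frac q2,$$

the estimate follows from (10), with $c=4\kappa^2b$.

Finally, analyticity gives $|a_k|=O(r^{|k|})$ for some $r<1$. Every $p$-dimensional subspace of $l^2(\mathbb Z)$ contains a unit vector $y$ with $y_i=0$ for $0\le i\le p-2$. Each nonzero entry of $K_p$ has its row or column in that range, so $y^TK_py=0$. Then (9), (4), and (5) give

$$|\nu_p|\le\lambda_p^+-1\le\frac1{f_{\min}}\sum_{k\ge p}|a_k|=O(r^p).\qquad∎$$
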